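# Optimal-order discretization of stochastic Stackelberg–Nash–Cournot equilibrium with an additive demand shock

Claude

*Autonomous unpublished manuscript*

We study the leader's expected profit in a Stackelberg–Nash–Cournot market with $N$ followers and convex costs. The inverse demand satisfies $p'<0$ and $p'+qp''\le0$. It is shifted by a bounded scalar shock whose density is continuously differentiable with integrable derivative. Xu approximated this profit with error $O(1/L)$ on a grid of $L$ intervals. For demand and costs of Hölder smoothness $r\ge2$, we obtain uniform error $O(L^{-\alpha})$ from $O(L+N)$ scenarios, which may depend on the leader's supply. Here $\alpha=r$ if demand is affine or $N=1$, and $\alpha=\min\{r,2r-3\}$ otherwise. A randomized version has root mean square error $O(L^{-\alpha-1/2})$ at each supply. Both orders are optimal, in the worst case over costs and supplies, among methods that query equilibria and cost functions. This holds for every fixed $N$, density and demand function with $p(0)>0$, except for affine demand with a uniform shock, where two scenarios give the exact profit.

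*Keywords:* Stackelberg–Nash–Cournot equilibrium; Stochastic mathematical program with complementarity constraints; Numerical integration; Optimal order

*Mathematics Subject Classifications 2020:* 90C15; 90C33; 91A65; 65D30

## 1. Introduction

Suppose that one firm, the *leader*, commits to its supply of a homogeneous product before demand is known. Another $N$ firms, the *followers*, observe this supply and the realized demand and then compete in quantities. Sherali *et al.* [17] analysed the deterministic form of this market, and De Wolf and Smeers [7] allowed finitely many demand scenarios. When demand has a continuous distribution, each value of the leader's objective is an integral over a continuum of Nash–Cournot equilibria, and the problem has to be discretized.

Xu [19] did this for an additive demand shock, obtaining a Mathematical Program with Complementarity Constraints (MPCC). His discretization theorem [19, Theorem 5.2] gives uniform error $O(1/L)$ on a grid of $L$ intervals, and [19, Corollary 5.3] gives the same order for the optimal value. Every scenario adds an equilibrium problem to the constraints, so he raised the question of integration methods that need fewer scenarios.

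Later work has treated broader models. Shapiro and Xu [16] and DeMiguel and Xu [6] analysed sample average approximation, Lin *et al.* [9] used quasi-Monte Carlo points, and Cui *et al.* [5] gave complexity bounds for stochastic zeroth-order methods. For two-stage linear complementarity problems, Chen *et al.* [3,4] proved discretization bounds of first order in the mesh size.

The general theory of integration supplies a stronger benchmark. If demand and costs have smoothness $r$, the integrand has smoothness $r-1$ between the points at which followers enter the market. For general functions of smoothness $r-1$, the best order is $r-1$ for deterministic methods and $r-\frac12$ for randomized ones [2,11]. Plaskota and Wasilkowski [13] showed how adaptive quadrature retains the deterministic order in the presence of singular points.

We go beyond this benchmark by using the equilibrium conditions, and we determine how far one can go. The optimal orders are as follows; the assumptions are stated in Section 2.

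| Market | Deterministic | Randomized |
|---|---|---|
| $N=1$ or affine demand, $r\ge2$ | $r$ | $r+\frac12$ |
| $N\ge2$, non-affine demand, $r\ge3$ | $r$ | $r+\frac12$ |
| $N\ge2$, non-affine demand, $2\le r<3$ | $2r-3$ | $2r-\frac52$ |

The upper bounds are Theorem 5.1. The lower bounds are Theorem 6.1, which assumes $p(0)>0$ and excludes the exactly solvable combination of affine demand and a uniform shock. They concern the approximation of the objective function. We do not claim optimality for the cost of maximizing it.

The case $r=2$ needs only the hypotheses used in Xu's proof. For affine demand or a single follower, his order 1 then improves to 2 on the same grid. For the other markets, no deterministic method has a worst-case order above 1, and the classical randomized order $\frac32$ is optimal. In every other case of the table the orders exceed the general benchmark.

Our method adds an explicit correction to an interpolatory rule. The correction is an adjoint-weighted residual, an idea found in Pierce and Giles [12] and, for stochastic collocation, in Jakeman and Wildey [8]. What is special here is that the nonsmooth part of the residual consists of marginal costs and the slope of demand. Along a straight line these can be integrated exactly from values of the costs and of demand. For affine demand we use instead the Cournot potential of Slade [18] and Monderer and Shapley [10]. The exponent $2r-3$ comes from an interaction between two followers that cancels when such a potential exists.

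Section 2 describes the model, and Section 3 studies the followers' equilibrium as a function of the shock. Section 4 constructs the corrected rule on one interval. Section 5 discretizes the leader's problem, and Section 6 proves the lower bounds.

## 2. Mathematical description of the problem

The price at total supply $q$ is $p(q)+t$, where the shock $t\in[0,T]$ has density $\rho$. The leader supplies $x\ge0$ at cost $c_0(x)$, and follower $i$ supplies $q_i\ge0$ at cost $c_i(q_i)$.

**Followers' Decision Problems** Given $x$, $t$ and the other supplies, follower $i$ solves

$$\max_{q_i\ge0}\ q_i\Big(p\Big(x+\sum_{j=1}^Nq_j\Big)+t\Big)-c_i(q_i).$$

We denote the Nash–Cournot equilibrium by $\mathbf q(x,t)$ and put

$$Q=\sum_{i=1}^Nq_i,\qquad S=x+Q,\qquad \pi=p(S)+t.$$

**Leader's Decision Problem** The leader solves

$$\max_{x\ge0}\ f_0(x)\equiv xP(x)-c_0(x),\qquad P(x)=\int_0^T\pi(x,t)\rho(t)\,dt. \tag{1}$$

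*Assumption 2.1* The costs $c_0,\dots,c_N$ are twice continuously differentiable, nondecreasing and convex on $[0,\infty)$.

*Assumption 2.2* The function $p$ is twice continuously differentiable, with $p'(q)<0$ and $p'(q)+qp''(q)\le0$ for $q\ge0$.

*Assumption 2.3* The density $\rho$ has support $[0,T]$, is continuously differentiable on $(0,T)$, and satisfies $\int_0^T|\rho'|\,dt<\infty$.

These are the hypotheses used in the proof of [19, Theorem 5.2]. The statement of that theorem asks for strict concavity of $qp(q)$, but its proof invokes our Assumption 2.2, which is Assumption 2.3 there. Concavity alone does not imply it, as $p(q)=1/(1+q)$ shows, so we impose it explicitly.

We extend $\rho$ continuously to $[0,T]$ and write $b=-p'$. Since $qb(q)$ is nondecreasing, $p(q)\le p(1)-b(1)\log q$ for $q\ge1$. We may suppose that $p(0)+T>0$, since otherwise no follower ever produces. There is then a unique $U>0$ with $p(U)+T=0$. Let $b_0=\min_{[0,U]}b>0$.

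For a function $y$ on an interval, a number $\mu>0$ and $d=\lceil\mu\rceil-1$, let

$$\|y\|_\mu=\max_{0\le j\le d}\sup|y^{(j)}|+\sup_{u\ne v}\frac{|y^{(d)}(u)-y^{(d)}(v)|}{|u-v|^{\mu-d}}.$$

*Assumption 2.4* For a real number $r\ge2$, we have $\|p\|_r\le M$ and $\|c_i'\|_{r-1}\le M$ on $[0,U]$, for $i=1,\dots,N$.

For $r=2$ this holds automatically with some $M$. We speak of the *potential case* if $N=1$ or $p$ is affine on $[0,U]$, and we set

$$s=r-1,\qquad m=\lceil r\rceil-1,\qquad \alpha=\begin{cases}r&\text{in the potential case,}\\ \min\{r,2r-3\}&\text{otherwise.}\end{cases} \tag{2}$$

Assumptions 2.1–2.4 are in force through Section 5. In these sections, $C$ and the constants in $O(\cdot)$ depend only on $r,p,T,\rho$ and $M$. In particular they do not depend on $N$ or $x$.

Assumption 2.2 gives $b(S)-p''(S)y\ge0$ for $0\le y\le S$. Each follower's profit is therefore strictly concave in its own supply, and the equilibria are the solutions of

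$$0\le q_i\ \perp\ g_i(q_i,S)\ge0,\qquad g_i(y,S)=c_i'(y)+b(S)y-p(S)-t,\qquad i=1,\dots,N. \tag{3}$$

The function $g_i$ is strictly increasing in $y$, and it is nondecreasing in $S$ for $S\ge y$. The next proposition is standard (compare [17,19]); we prove it in the form needed later.

**PROPOSITION 2.5**

(i) *The equilibrium exists and is unique. It is zero if $x\ge U$, and it satisfies $S\le U$ if $x\le U$.*

(ii) *Let $x\le U$. If $\tilde{\mathbf q}$ solves (3) with $g_i+\delta_i$ in place of $g_i$, where $|\delta_i|\le\delta$ and $\tilde S\le U$, then $|\tilde q_i-q_i|\le N\delta/b_0$.*

(iii) *If $0\le x<x'\le U$, then $0\le S(x',t)-S(x,t)\le x'-x$.*

*Proof*

*Parts (i) and (ii)* A game with continuous payoffs, each concave in the player's own variable, has an equilibrium on the box $[0,U]^N$ [15, Theorem 1]. Marginal profit is negative at $q_i=U$, so this equilibrium solves (3). In any solution of (3), $q_i>0$ implies $p(S)+t>0$ and hence $S<U$. This proves (i), apart from uniqueness.

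For (ii), suppose that $\tilde S\ge S$; the other case is symmetric. If $\tilde q_i>q_i$, then

$$0=g_i(\tilde q_i,\tilde S)+\delta_i\ge g_i(q_i,S)+b_0(\tilde q_i-q_i)-\delta. \tag{4}$$

Thus every difference $\tilde q_i-q_i$ is at most $\delta/b_0$. Their sum is nonnegative, and (ii) follows. Taking $\delta=0$ gives uniqueness.

*Part (iii)* Inequality (4) with $\delta=0$ does not involve $x$. It shows that of two equilibria with the same $t$, the one with the larger total supply has no larger follower supplies. So $S(x',t)\le S(x,t)$ would give $Q(x',t)\ge Q(x,t)$, contradicting $x'>x$. Hence $S(x',t)>S(x,t)$ and $Q(x',t)\le Q(x,t)$. ■

By (ii), $\mathbf q$ is continuous in $t$. By (iii), $P$ is Lipschitz on $[0,U]$ with constant $\max_{[0,U]}b$. Since $f_0(x)\le f_0(0)$ for $x\ge U$, we restrict (1) to $[0,U]$ and denote its maximum by $f_0^*$.

## 3. Properties of the followers' equilibrium

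Fix $x\in(0,U]$. We suppress $x$ from the notation and write a dot for the derivative in $t$.

### 3.1 *Entry thresholds*

**PROPOSITION 3.1** *The price $\pi(t)$ is strictly increasing.*

*Proof* Suppose that $t<\tilde t$ and $\tilde\pi\le\pi$, where tildes denote values at $\tilde t$. Then $\tilde S>S$, so $1-x/\tilde S>1-x/S$. Some follower therefore has $\tilde q_i/\tilde S>q_i/S$. For this follower $\tilde q_i>q_i$. Also $b(\tilde S)\tilde q_i>b(S)q_i$, because $Sb(S)$ is nondecreasing. Now (3) gives

$$\tilde\pi=c_i'(\tilde q_i)+b(\tilde S)\tilde q_i>c_i'(q_i)+b(S)q_i\ge\pi,$$

a contradiction. ■

By (3), $q_i>0$ if and only if $\pi>c_i'(0)$. Define the *entry threshold*

$$\tau_i(x)=\inf\{t\in[0,T]:\pi(t)>c_i'(0)\},\qquad \inf\emptyset=T.$$

Then $q_i=0$ for $t<\tau_i$ and $q_i>0$ for $t>\tau_i$. A threshold inside $(0,T)$ is found by solving (3) with $t$ as an extra unknown and $\pi=c_i'(0)$ as an extra equation.

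A *cell* is an interval $J=[t_J,t_J+h]\subset[0,T]$, $h>0$, with no threshold in its interior. Its *active set* is $I=\{i:\tau_i\le t_J\}$. Throughout $J$ we have $q_i=0$ for $i\notin I$, and

$$c_i'(q_i)-p'(S)q_i-p(S)-t=0,\qquad i\in I. \tag{5}$$

### 3.2 *Smoothness on a cell*

For $i\in I$, put

$$w_i=\frac1{b(S)+c_i''(q_i)},\quad a_i=b(S)-p''(S)q_i\ge0,\quad D=1+\sum_{j\in I}w_ja_j,\quad \lambda_i=\frac{w_i}D.$$

The linearization of (5) has the form

$$u_i/w_i+a_iv=z_i\quad(i\in I),\qquad v=\sum_{i\in I}u_i.$$

Multiplying by $w_i$ and summing gives its unique solution:

$$v=\sum_{i\in I}\lambda_iz_i,\qquad u_i=w_i(z_i-a_iv). \tag{6}$$

We also define

$$\Phi(t)=\pi Q+b(S)\sum_{i<j}q_iq_j-\sum_{i=1}^Nc_i(q_i). \tag{7}$$

**PROPOSITION 3.2** *On every cell,*

(i) $\sum_{i\in I}\lambda_i\le1/b_0$;

(ii) *$S$ and the $q_i$ are continuously differentiable, $\|S\|_s\le C$, $\|q_i\|_s\le C$, and*

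$$\dot S=\sum_{i\in I}\lambda_i,\qquad \dot q_i=w_i(1-a_i\dot S)\quad(i\in I); \tag{8}$$

(iii) *$\dot\Phi=Q-p''(S)\dot S\sum_{i<j}q_iq_j$. In particular $\dot\Phi=Q$ in the potential case.*

*Proof* We may assume that $I\ne\emptyset$.

*Part (i)* Since $p''(S)\le b/S$ and $w_i\le1/b$, we have $p''(S)\sum w_iq_i\le Q/S\le1$. Hence $D\ge b\sum w_i$.

*Part (ii)* By (6), the Jacobian of (5) is nonsingular. The implicit function theorem gives (8) in the interior of $J$, and the right-hand sides extend continuously to $J$. By (i) they are bounded, so $\|S\|_1$ and $\|q_i\|_1$ are bounded.

Suppose that $S$ and the $q_i$ are bounded in the norm of order $\mu$, where $1\le\mu<s$. By the product and chain rules, $w_i$ and $a_i$ are bounded in the norm of order $\mu'=\min\{\mu,s-1\}$. Write

$$\dot S=\frac{|I|^{-1}\sum_{i\in I}w_i}{|I|^{-1}D}.$$

Numerator and denominator are bounded in that norm independently of $|I|$. The denominator is at least $b\min_iw_i\ge b_0/(b_0+M)$. Hence $\dot S$, and then each $\dot q_i$, is bounded in the norm of order $\mu'$. This bounds $S$ and $q_i$ in the norm of order $\min\{\mu+1,s\}$. Finitely many repetitions prove (ii).

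*Part (iii)* Using $\dot\pi=1-b\dot Q$, we obtain

$$\dot\Phi=Q+\sum_{i}\big(\pi-bq_i-c_i'(q_i)\big)\dot q_i-p''(S)\dot S\sum_{i<j}q_iq_j.$$

Every term of the first sum vanishes, by (5) if $i\in I$ and because $\dot q_i=0$ otherwise. ■

## 4. A corrected integration rule

### 4.1 *Preliminaries on quadrature errors*

Let $J=[t_J,t_J+h]\subset[0,T]$. Let $\Pi_Jy$ be the polynomial of degree at most $m$ that interpolates $y$ at the nodes $t_J+jh/m$, $j=0,\dots,m$. Put

$$R_J[y]=\int_J(y-\Pi_Jy)\,dt.$$

The norm of $\Pi_J$ on continuous functions depends only on $m$. Taylor's theorem therefore gives

$$\sup_J|y-\Pi_Jy|\le Ch^s\|y\|_s. \tag{9}$$

We write $y_0=y(t_J)$, and $\bar y$ for the affine function that agrees with $y$ at both ends of $J$.

The next lemma gives product and chain rules for $R_J$. Part (iii) is an elementary analogue of the paracomposition formula of Alinhac [1].

**LEMMA 4.1** *Let $\|y\|_s,\|z\|_s\le C$ on $J$. Let $g$ be continuously differentiable on an interval containing $y(J)$, and put $\theta=\min\{1,r-2\}$. Then*

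(i) $R_J[yz]=y_0R_J[z]+z_0R_J[y]+O(h^{r+1})$;

(ii) *if $\|g\|_r\le C$, then $R_J[g(y)]=g'(y_0)R_J[y]+O(h^{r+1})$;*

(iii) *if $\|g\|_s\le C$, then $R_J[g(y)]=g'(y_0)R_J[y]+R_J[g(\bar y)]+O(h^{r+\theta})$.*

*Proof* Call a function *negligible* if it is within $O(h^r)$, uniformly on $J$, of a polynomial in $t-t_J$ with bounded degree and coefficients. Since $m+1\ge r$, such a function is within $O(h^r)$ of a polynomial of degree at most $m$. Its image under $R_J$ is therefore $O(h^{r+1})$.

*Part (i)* Taylor's theorem gives $y-y_0=Y+O(h^s)$ and $z-z_0=Z+O(h^s)$. Here $Y$ and $Z$ are polynomials in $t-t_J$ with bounded coefficients and no constant term, so they are $O(h)$. Hence $(y-y_0)(z-z_0)=YZ+O(h^{s+1})$ is negligible, which proves (i). The same argument shows that $(y-y_0)^j$ and $(\bar y-y_0)^j$ are negligible for each fixed $j\ge2$.

*Part (ii)* Expand $g$ at $y_0$ to degree $m$. The remainder evaluated at $y$ is $O(h^r)$, and all terms of degree at least two are negligible.

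*Part (iii)* If $s=1$, each term is $O(h^2)$ by (9), as required. Let $s>1$, and let $e$ be the remainder of the Taylor expansion of $g$ at $y_0$ to degree $m-1\ge1$. Then $|e'(u)|\le C|u-y_0|^{s-1}$. The derivative $\dot y$ is Hölder continuous with exponent $\theta$, so $|y-\bar y|\le Ch^{1+\theta}$. It follows that

$$|e(y)-e(\bar y)|\le Ch^{s+\theta}\quad\text{on }J.$$

As in (ii), and since $R_J[\bar y]=0$,

$$R_J[g(y)]=g'(y_0)R_J[y]+R_J[e(y)]+O(h^{r+1}),$$

$$R_J[g(\bar y)]=R_J[e(\bar y)]+O(h^{r+1}).$$

Subtracting these proves (iii). ■

### 4.2 *The rule on a cell*

The term $R_J[g(\bar y)]$ can be computed exactly when $g=F'$ and values of $F$ are available. Indeed, with $y_1=y(t_J+h)$,

$$R_J[F'(\bar y)]=h\,\frac{F(y_1)-F(y_0)}{y_1-y_0}-\int_J\Pi_J\big(F'(\bar y)\big)\,dt, \tag{10}$$

where the quotient means $F'(y_0)$ if $y_1=y_0$.

Let $J$ be a cell. In the potential case define

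$$K_J=\Phi(t_J+h)-\Phi(t_J)-\int_J\Pi_JQ\,dt. \tag{11}$$

Otherwise define

$$K_J=\sum_{i\in I}\lambda_i(t_J)\Big(q_i(t_J)R_J[p'(\bar S)]-R_J[c_i'(\bar q_i)]\Big). \tag{12}$$

The corrected rule is

$$A_J=\int_J(\Pi_J\pi)\rho\,dt+\rho(t_J)\,p'(S(t_J))\,K_J. \tag{13}$$

By (10), it uses only the equilibria at the $m+1$ nodes, the moments of $\rho$ on $J$ up to degree $m$, and the values and first two derivatives of $p$ and of each $c_i$ at boundedly many points.

Let $\nu$ be the probability measure on $[0,T]$ with density proportional to $1+|\rho'|$.

**PROPOSITION 4.2** *For every cell $J$ of length $h$,*

$$\Big|\int_J\pi\rho\,dt-A_J\Big|\le Ch^\alpha\nu(J).$$

*Proof* We first show that

$$R_J[S]=K_J+O(h^{\alpha+1}). \tag{14}$$

In the potential case, $R_J[S]=R_J[Q]=K_J$ by Proposition 3.2(iii).

In the other case $\alpha+1=r+\theta$. By Proposition 3.2(ii), Lemma 4.1 applies to each term of (5). With coefficients evaluated at $t_J$, and up to errors $O(h^{\alpha+1})$, it gives

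$$\begin{aligned}
R_J[c_i'(q_i)]&=c_i''R_J[q_i]+R_J[c_i'(\bar q_i)],\\
R_J[p'(S)q_i]&=p'R_J[q_i]+q_ip''R_J[S]+q_iR_J[p'(\bar S)],\\
R_J[p(S)]&=p'R_J[S].
\end{aligned}$$

Since $R_J[t]=0$, applying $R_J$ to (5) yields

$$R_J[q_i]/w_i+a_iR_J[S]=q_iR_J[p'(\bar S)]-R_J[c_i'(\bar q_i)]+O(h^{\alpha+1}).$$

Moreover $R_J[S]=\sum_{i\in I}R_J[q_i]$. Formula (6) now gives (14), and Proposition 3.2(i) makes the constant independent of $N$.

Next,

$$\int_J\pi\rho\,dt-A_J=\int_J(\pi-\Pi_J\pi)(\rho-\rho(t_J))\,dt+\rho(t_J)\big(R_J[p(S)]-p'(S(t_J))K_J\big).$$

By (9), the first term is bounded by $Ch^r\int_J|\rho'|\,dt$. The second is $O(h^{\alpha+1})$ by Lemma 4.1(ii) and (14). The claim follows because $\alpha\le r$. ■

## 5. Discretization of the leader's problem

For $x\in(0,U]$ and an integer $L\ge1$, cut $[0,T]$ at the points $t_l=lT/L$ and at the thresholds $\tau_i(x)$. This gives a partition $\mathcal P_0$ into at most $L+N$ cells. Let $\mathcal T_L(x)$ be the set of their nodes, and put $P^L(x)=\sum_{J\in\mathcal P_0}A_J$. The discretized problem is

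$$\begin{array}{ll}\max&f_0^L(x)\equiv xP^L(x)-c_0(x)\\ \text{s.t.}&0\le x\le U,\\ &\mathbf q(x,t)\ \text{solves (3)},\quad t\in\mathcal T_L(x).\end{array} \tag{15}$$

At $x=0$, this and all later approximations are given the exact value $-c_0(0)$.

To randomize the rule we use the single-term estimator of Rhee and Glynn [14]. Let $\mathcal P_j$ be obtained from $\mathcal P_0$ by $j$ rounds of bisection. Draw $j\ge0$ with probability $2^{-j-1}$, and independently draw a point from $\nu$. Let $J\in\mathcal P_j$ contain that point, let $J'$ and $J''$ be its halves, and put

$$Z(x)=2^{j+1}\,\frac{A_{J'}+A_{J''}-A_J}{\nu(J)}.$$

Let $\hat P^L(x)$ be $P^L(x)$ plus the mean of $L$ independent copies of $Z(x)$, and set

$$\hat f_0^L(x)=x\hat P^L(x)-c_0(x).$$

For a bound that holds at all $x$ simultaneously, round $x$ up to a multiple $x^\sharp$ of $U/\lceil L^{\alpha+1}\rceil$ and set

$$\tilde f_0^L(x)=x\hat P^L(x^\sharp)-c_0(x).$$

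**THEOREM 5.1** *Let Assumptions 2.1–2.4 hold, and let $m$ and $\alpha$ be given by (2). There is a constant $C$, depending only on $r,p,T,\rho$ and $M$, with the following properties.*

(i) *Each value of $f_0^L$ uses the entry thresholds and at most $m(L+N)+1$ equilibria, and*

$$\sup_{0\le x\le U}|f_0^L(x)-f_0(x)|\le CL^{-\alpha}.$$

(ii) *Each value of $\hat f_0^L$ uses at most $(2m+1)L$ further equilibria. It is unbiased, and*

$$\sup_{0\le x\le U}\big(\mathbb E|\hat f_0^L(x)-f_0(x)|^2\big)^{1/2}\le CL^{-\alpha-1/2}.$$

(iii) *For $0<\delta<1$, with probability at least $1-\delta$,*

$$\sup_{0\le x\le U}|\tilde f_0^L(x)-f_0(x)|\le CL^{-\alpha-1/2}\sqrt{\log(2L/\delta)}.$$

*Proof*

*Part (i)* Adjacent cells share a node, which gives the count. Summing Proposition 4.2 over $\mathcal P_j$ gives

$$\Big|P(x)-\sum_{J\in\mathcal P_j}A_J\Big|\le C2^{-j\alpha}L^{-\alpha}. \tag{16}$$

Take $j=0$ and multiply by $x\le U$.

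*Part (ii)* One copy of $Z$ uses $2m+1$ nodes. Applying Proposition 4.2 to $J$, $J'$ and $J''$, and using $\alpha\ge1$, we get

$$|Z|\le C2^{j(1-\alpha)}L^{-\alpha}\le CL^{-\alpha}. \tag{17}$$

By (16),

$$\mathbb EZ=\sum_{j\ge0}\Big(\sum_{J\in\mathcal P_{j+1}}A_J-\sum_{J\in\mathcal P_j}A_J\Big)=P(x)-P^L(x).$$

Thus $\hat P^L(x)$ has mean $P(x)$ and variance at most $CL^{-2\alpha-1}$.

*Part (iii)* By (17) and Hoeffding's inequality, for each $x$ and each $u>0$,

$$\operatorname{prob}\big(|\hat P^L(x)-P(x)|>CuL^{-\alpha-1/2}\big)\le2e^{-u^2/2}.$$

Take a union bound over the $\lceil L^{\alpha+1}\rceil$ positive values of $x^\sharp$. Since $P$ is Lipschitz, rounding adds an error $O(L^{-\alpha-1})$. ■

The uniform bound passes to the optimal value and to the leader's decision.

**COROLLARY 5.2** *Under the assumptions of Theorem 5.1, $|\sup f_0^L-f_0^*|\le CL^{-\alpha}$. If $x_L$ solves (15) to within $\eta$ in objective value, then*

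$$f_0(x_L)\ge f_0^*-\eta-2CL^{-\alpha}.$$

*The same statements hold for $\tilde f_0^L$, with the probability and error bound of Theorem 5.1(iii).*

For $r=2$, the potential case needs no thresholds. The fixed grid of [19] can be kept, and only the objective changes.

**COROLLARY 5.3** *Let Assumptions 2.1–2.3 hold, and suppose that $N=1$ or $p$ is affine on $[0,U]$. Let a subscript $l$ denote a value at $t_l=lT/L$, and let $\pi^L$ be the piecewise linear interpolant of $\pi$ on this grid. Then*

$$x\int_0^T\pi^L\rho\,dt+x\sum_{l=0}^{L-1}\rho_l\,p'(S_l)\Big(\Phi_{l+1}-\Phi_l-\frac T{2L}(Q_l+Q_{l+1})\Big)-c_0(x)$$

*differs from $f_0(x)$ by at most $CL^{-2}$ on $[0,U]$, where $C$ depends only on $p$, $T$ and $\rho$.*

*Proof* Let $x>0$. By Proposition 3.2 and continuity at the thresholds, $S$ is Lipschitz on $[0,T]$ with constant $1/b_0$, and $\Phi$ is a primitive of $Q$ on all of $[0,T]$. For $r=2$ in the potential case, the proof of Proposition 4.2 uses no other property of the equilibrium. It therefore applies to each interval $[t_l,t_{l+1}]$, and we sum over $l$. ■

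The thresholds in Theorem 5.1 need not be computed exactly either. Bisection encloses each of them in an interval of length at most $L^{-r-1}/N$, using $O(N\log(2NL))$ equilibria in total. Omitting these intervals from the integral adds an error $O(L^{-r-1})$. All three error bounds remain valid, although the randomized rule then has a bias of that size.

## 6. Optimality of the orders

Fix $p$, $\rho$, $c_0$, $N$ and $x$. A *method of cost $n$* for evaluating $f_0(x)$ knows these data completely and is given the thresholds $\tau_i(x)$. It learns about the followers' costs through at most $n$ adaptively chosen queries. Each query returns one of the following:

(a) the equilibrium $\mathbf q(x',t)$ at a chosen $x'\ge0$ and $t\in[0,T]$;

(b) for a chosen vector $(y_1,\dots,y_N)$, the value and all existing derivatives of each $c_i$ at $y_i$.

All other computation is free. A randomized method may also use a random seed that is independent of the costs. The rules in Theorem 5.1 have cost $O(L+N)$, so the following bounds match them.

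**THEOREM 6.1** *Let $r\ge2$ and $N\ge1$. Let $p$ and $\rho$ satisfy Assumptions 2.2 and 2.3, with $p(0)>0$ and $\|p\|_r<\infty$ on $[0,U]$. Suppose that $p$ is not affine on $[0,U]$ or that $\rho$ is not constant. Then there are $x\in(0,U)$, $M$ and $c>0$ such that, for every $n\ge1$,*

(i) *every deterministic method of cost $n$ has error at least $cn^{-\alpha}$ for some follower costs satisfying Assumptions 2.1 and 2.4;*

(ii) *every randomized method of cost $n$ has root mean square error at least $cn^{-\alpha-1/2}$ for some such costs.*

The excluded case is exactly solvable. If $p$ is affine on $[0,U]$ and $\rho=1/T$, Proposition 3.2(iii) gives

$$P(x)=p(x)+\frac T2-\frac bT\big(\Phi(T)-\Phi(0)\big).$$

*Proof* We follow Bakhvalov's method of hiding many small perturbations [2]. The main work is to find perturbations of the costs that change the expected price enough. Put $k=1$ if $\alpha=r$, and $k=2$ otherwise. Thus $k=2$ means that $N\ge2$, $p$ is not affine and $1\le s<2$. Constants in this proof may depend on $N$ and on the base market of Step 1.

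*Step 1. A base market.* Choose $S_0\in(0,U)$ and $t_*\in(0,T)$ with $p(S_0)+t_*>0$, as follows. If $p$ is not affine, take $S_0$ with $p''(S_0)\ne0$, and then $t_*$ close to $T$ with $\rho(t_*)>0$. If $p$ is affine, take $t_*$ with $\rho'(t_*)\ne0$, and then $S_0$ small.

For small $\eta>0$ and $\gamma\in\{1,2\}$, let $x=S_0-\sum_{i\le k}i\eta>0$ and

$$c_i(y)=\beta_iy+\tfrac12\gamma y^2,\qquad \beta_i=p(S_0)+t_*-(\gamma+b(S_0))\,i\eta>0,\qquad 1\le i\le k.$$

Give every other follower the cost $(p(0)+T)y$, so that it never produces. By (3), $q_i(t_*)=i\eta$ for $i\le k$. For all $t$,

$$q_i=w\max\{\pi-\beta_i,0\},\qquad w=1/(\gamma+b(S)).$$

For small $\eta$, each $q_i$ with $i\le k$ is nondecreasing on $[0,T]$ and has positive derivative on every cell where it is active. Indeed, if only follower $i$ is active, (8) gives $\dot q_i=w/D>0$. If two followers $i$ and $j$ are active, it gives

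$$\dot q_i=\frac wD\big(1+wp''(S)(q_i-q_j)\big).$$

This is positive because $|q_1-q_2|\le|\beta_1-\beta_2|=O(\eta)$.

Let $G(t)=p'(S(t))\rho(t)$. If $k=1$, then

$$\dot G(t_*)=\frac{p''(S_0)\rho(t_*)}{\gamma+2b(S_0)-\eta p''(S_0)}+p'(S_0)\rho'(t_*).$$

This is nonzero for at least one $\gamma\in\{1,2\}$, which we choose. If $k=2$, take $\gamma=1$.

Now fix a compact interval $W\subset(0,T)$ around $t_*$, of length at most 1, on which $q_i$ and $\dot q_i$ are positive for $i\le k$. We take $W$ so small that $\dot G$ has no zero on it if $k=1$, and $Gp''(S)(q_1-q_2)$ has no zero on it if $k=2$.

*Step 2. Local perturbations.* Divide $W$ into $8n_1$ intervals of equal length $h$. Here $n_1=n+n_0$, and $n_0$ is a large constant. Let $\mathcal J$ consist of every second interval.

Fix a nonzero smooth function $\phi\ge0$ with compact support in $(0,1)$, and put $\phi_1=\phi$ and $\phi_2=\phi'$. For $J\in\mathcal J$ and $i\le k$, let $\ell_i$ be the length of $q_i(J)$, which lies between two positive multiples of $h$. Define

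$$e_i^J(y)=\sigma h^s\ell_i\,\phi_i\Big(\frac{y-q_i(t_J)}{\ell_i}\Big).$$

The constant $\sigma>0$ will be small, and constants in $O(\cdot)$ do not depend on it. The $j$th derivative of $e_i^J$ is $O(\sigma h^{r-j})$, and for fixed $i$ the supports are disjoint.

Consider the costs

$$c_i+\sum_{J\in\mathcal J}\xi_Je_i^J\quad(1\le i\le k),\qquad \xi_J\in\{-1,0,1\}. \tag{18}$$

The added sum has second derivative $O(\sigma)$. By the bounds on its derivatives up to order $m+1$, its first derivative has norm $O(\sigma)$ in $\|\cdot\|_s$. For small $\sigma$, all these costs therefore satisfy Assumptions 2.1 and 2.4 with one constant $M$.

By Proposition 2.5, at every $(x',t)$ the perturbed equilibrium differs from the base equilibrium by

$$\mathbf u=O(\sigma h^s). \tag{19}$$

The intervals $q_i(J)$ are separated by gaps of order $h$, and $s\ge1$. For small $\sigma$, a neighbourhood of the base value $q_i(x',t)$ that contains all the perturbed values thus meets at most one of them. Conditions (3) involve the costs only near the equilibrium, and the equilibrium is unique. Hence the answer to any query, of type (a) or (b), depends on at most two of the $\xi_J$, and the query determines which two.

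Now take $x'=x$. If $t\in J$, the perturbed equilibrium depends only on $\xi_J$, and its first $k$ components remain positive. If $t$ lies in the interior of no $J\in\mathcal J$, monotonicity puts the base supplies outside all the supports, so the equilibrium is unchanged. Consequently the thresholds $\tau_i(x)$ do not depend on $\xi$, and

$$P^\xi(x)=P(x)+\sum_{J\in\mathcal J}H_J(\xi_J),\qquad H_J(0)=0. \tag{20}$$

Here $H_J(\pm1)$ is the change in $\int_J\pi\rho\,dt$ caused by adding $\pm e_i^J$ to $c_i$ for $i\le k$.

Steps 3 and 4 show that, for suitable $\sigma$ and $n_0$, there is $c_*>0$ with

$$\max\{|H_J(1)|,|H_J(-1)|\}\ge c_*h^{\alpha+1}\quad\text{for all }J\in\mathcal J. \tag{21}$$

In these steps we fix $J$ and write $e_i=e_i^J$.

*Step 3. Proof of (21) for $k=1$.* Let $u$ and $V$ be the changes in $q_1$ and $\Phi$ caused by adding $e_1$. Only one follower produces, so Proposition 3.2(iii) gives $\dot V=u$. Also $V$ vanishes at both ends of $J$. Since $\Phi$ is that follower's maximal profit,

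$$-e_1(q_1)\le V\le-e_1(q_1+u).$$

By (19), $V=-e_1(q_1)+O(\sigma^2h^{2s})$. Expanding $p$ and integrating by parts, we find

$$H_J(1)=\int_JGu\,dt+O(\sigma^2h^{2s+1})=\int_J\dot G\,e_1(q_1)\,dt+O(\sigma^2h^{2s+1}).$$

On $W$, the function $\dot G$ has constant sign and is bounded away from zero. Since $e_1\ge0$, the last integral has absolute value at least a positive multiple of $\sigma h^{s+2}$. As $2s+1\ge s+2=\alpha+1$, (21) follows for small $\sigma$.

*Step 4. Proof of (21) for $k=2$.* Here $\alpha=2s-1$. Below, $o(\cdot)$ refers to $h\to0$ with $\sigma$ fixed, uniformly in $J$ and $t\in J$.

Let $B(t)$ be the inverse of the $2\times2$ Jacobian of (5) in the base market, and put $\lambda=w/D$. By (6),

$$(1,1)B=(\lambda,\lambda),\qquad B_{12}=-w\lambda a_1,\qquad B_{21}=-w\lambda a_2. \tag{22}$$

Let $\mathbf u^\pm$ be the displacement of the equilibrium when $\xi_J=\pm1$. Put

$$\mathbf z=\big(e_1'(q_1),e_2'(q_2)\big)^T=O(\sigma h^s),\qquad E=\operatorname{diag}\big(e_1''(q_1),e_2''(q_2)\big)=O(\sigma h^{s-1}).$$

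We expand the perturbed equations (5) at the base equilibrium. Linearizing their unperturbed part leaves a remainder $o(h^\alpha)$. For $s=1$ this follows from the uniform continuity of the Jacobian. For $1<s<2$ the remainder is $O(|\mathbf u^\pm|^s)=O(h^{s^2})$, and $s^2>2s-1$. Linearizing $e_i'$ leaves a remainder

$$O\big(\sup|e_i'''|\,|\mathbf u^\pm|^2\big)=O(\sigma^3h^{3s-2})=O(\sigma^3h^\alpha).$$

Therefore

$$\mathbf u^\pm=\mp B(\mathbf z+E\mathbf u^\pm)+O(\sigma^3h^\alpha)+o(h^\alpha).$$

Substitute this relation into its own right-hand side. Since $BEBE\mathbf u^\pm=O(\sigma^3h^{3s-2})$, we obtain

$$\mathbf u^\pm=\mp B\mathbf z+BEB\mathbf z+O(\sigma^3h^\alpha)+o(h^\alpha).$$

The price changes by $p'(S)(u_1^\pm+u_2^\pm)+O(h^{2s})$. Adding the two signs cancels the linear term:

$$H_J(1)+H_J(-1)=2\int_JG\lambda\sum_{i,j=1}^2B_{ij}\,e_i''(q_i)\,e_j'(q_j)\,dt+O(\sigma^3h^{2s})+o(h^{2s}). \tag{23}$$

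The functions $G$, $\lambda$, $B$ and $\dot q_i$ are uniformly continuous on $W$. We may therefore freeze $G\lambda B_{ij}$ at $t_J$, with an error $o(h^{2s})$. Moreover

$$\frac{\ell_i}h=\dot q_i(t_J)+o(1),\qquad \frac{q_i(t)-q_i(t_J)}{\ell_i}=\frac{t-t_J}h+o(1),$$

and so

$$\int_Je_i''(q_i)\,e_j'(q_j)\,dt=\sigma^2h^{2s}\Big(\frac1{\dot q_i(t_J)}\int_0^1\phi_i''\phi_j'+o(1)\Big).$$

The integral on the right vanishes for $i=j$. It equals $\Lambda=\int_0^1(\phi'')^2>0$ for $(i,j)=(1,2)$, and $-\Lambda$ for $(i,j)=(2,1)$. By (22) and (8),

$$\frac{B_{12}}{\dot q_1}-\frac{B_{21}}{\dot q_2}=w\lambda\,\frac{a_2\dot q_1-a_1\dot q_2}{\dot q_1\dot q_2}=\frac{w^2\lambda\,p''(S)(q_1-q_2)}{\dot q_1\dot q_2}.$$

With coefficients evaluated at $t_J$, equation (23) becomes

$$H_J(1)+H_J(-1)=2\sigma^2h^{2s}\Big(\frac{\Lambda w^2\lambda^2\,G\,p''(S)(q_1-q_2)}{\dot q_1\dot q_2}+O(\sigma)+o(1)\Big).$$

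The fraction is bounded away from zero on $W$. Choose $\sigma$ small and then $n_0$ large. Since $2s=\alpha+1$, this proves (21).

*Step 5. Counting queries.* For each $J$ choose a sign $\zeta_J$ that attains the maximum in (21), and restrict $\xi_J$ to $\{0,\zeta_J\}$. At each query, reveal to the method the at most two coefficients on which the answer depends. After $n$ queries, at least $2n_1$ of the $4n_1$ coefficients remain hidden.

*Part (i)* A deterministic method returns the same output for all values of the hidden coefficients. By (20) and (21), two choices of them give values of $f_0(x)$ that differ by at least $2n_1xc_*h^{\alpha+1}$. For one of these choices the error is at least half that amount. Since $h=|W|/(8n_1)$ and $n_1\le(1+n_0)n$, this proves (i).

*Part (ii)* Draw the $\xi_J$ independently and uniformly from $\{0,\zeta_J\}$. Conditional on the seed and on everything revealed, the hidden coefficients remain independent and uniform, while the output is fixed. The conditional mean square error is therefore at least the conditional variance of $f_0(x)$. By (20) and (21), this variance is at least

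$$\tfrac12n_1x^2c_*^2h^{2\alpha+2}\ge c^2n^{-2\alpha-1}$$

for a suitable $c>0$. After averaging, some fixed $\xi$ has mean square error at least $c^2n^{-2\alpha-1}$. ■

## References

[1] Alinhac, S., 1986, Paracomposition et opérateurs paradifférentiels. *Communications in Partial Differential Equations*, **11**, 87–121.

[2] Bakhvalov, N.S., 1959, On the approximate calculation of multiple integrals (in Russian). English translation, 2015, *Journal of Complexity*, **31**, 502–516.

[3] Chen, X., Guo, J. and Lee, S., 2026, Discrete approximation of differential two-stage stochastic linear complementarity problems. arXiv:2611.16501.

[4] Chen, X., Sun, H. and Xu, H., 2019, Discrete approximation of two-stage stochastic and distributionally robust linear complementarity problems. *Mathematical Programming*, **177**, 255–289.

[5] Cui, S., Shanbhag, U.V. and Yousefian, F., 2021, Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. arXiv:2104.08406.

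[6] DeMiguel, V. and Xu, H., 2009, A stochastic multiple-leader Stackelberg model: analysis, computation, and application. *Operations Research*, **57**, 1220–1235.

[7] De Wolf, D. and Smeers, Y., 1997, A stochastic version of a Stackelberg–Nash–Cournot equilibrium model. *Management Science*, **43**, 190–197.

[8] Jakeman, J.D. and Wildey, T., 2014, Enhancing adaptive sparse grid approximations and improving refinement strategies using adjoint-based a posteriori error estimates. arXiv:1407.1061.

[9] Lin, G.-H., Chen, X. and Fukushima, M., 2009, Solving stochastic mathematical programs with equilibrium constraints via approximation and smoothing implicit programming with penalization. *Mathematical Programming*, **116**, 343–368.

[10] Monderer, D. and Shapley, L.S., 1996, Potential games. *Games and Economic Behavior*, **14**, 124–143.

[11] Novak, E., 1988, *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics, Vol. 1349 (Berlin: Springer).

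[12] Pierce, N.A. and Giles, M.B., 2000, Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, **42**, 247–264.

[13] Plaskota, L. and Wasilkowski, G.W., 2005, Adaption allows efficient integration of functions with unknown singularities. *Numerische Mathematik*, **102**, 123–144.

[14] Rhee, C.-H. and Glynn, P.W., 2015, Unbiased estimation with square root convergence for SDE models. *Operations Research*, **63**, 1026–1043.

[15] Rosen, J.B., 1965, Existence and uniqueness of equilibrium points for concave *N*-person games. *Econometrica*, **33**, 520–534.

[16] Shapiro, A. and Xu, H., 2008, Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation. *Optimization*, **57**, 395–418.

[17] Sherali, H.D., Soyster, A.L. and Murphy, F.H., 1983, Stackelberg–Nash–Cournot equilibria: characterizations and computations. *Operations Research*, **31**, 253–276.

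[18] Slade, M.E., 1994, What does an oligopoly maximize? *Journal of Industrial Economics*, **42**, 45–61.

[19] Xu, H., 2005, An MPCC approach for stochastic Stackelberg–Nash–Cournot equilibrium. *Optimization*, **54**, 27–57.
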